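# On the Hardness of Defending Security Properties in Mixed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A security property is defendable if every rational play satisfies it, whatever the utilities, as long as the defenders favor the property. Jamroga, Melissen and Schnoor proposed a simple combinatorial test for defendability in mixed strategies. We show that, for finite game frames with non-injective outcomes, the notion is as expressive as real algebra. Defendability by the grand coalition under mixed Nash equilibrium is $\forall\mathbb R$-complete already for two agents. Under mixed optimal Nash equilibrium it is $\forall\exists\mathbb R$-complete for any fixed number $n\ge3$ of agents. With integer utilities, deciding whether a two-agent frame can be attacked in a mixed Nash equilibrium is equivalent to Hilbert's tenth problem over $\mathbb Q$. All the lower bounds hold when just one outcome violates the property. As an example, we give a two-agent frame with six outcomes that is correct for all integer utilities supporting its objective, and yet is not defendable.

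## 1 Introduction

The designer of a protocol rarely knows the utilities of its participants. She may know only that some of them prefer secure outcomes to insecure ones. Jamroga, Melissen and Schnoor [1, 2] say that these agents *defend* the security objective if this knowledge alone guarantees that every rational play is secure.

The definition quantifies over infinitely many utility profiles, so one would like a test that can be read off the outcome table. For mixed strategies and optimal Nash equilibrium, [1] offers one: the objective should be a product of sets of individual strategies. The test is stated first for bijective frames (Theorem 5.2 and Corollary 5.3 there), and then for frames in which several strategy profiles may share an outcome (Theorem 6.5).

We ask how far such characterizations can go. In Section 3 we observe that the mixed-strategy tests of [1] need correction even for bijective frames, and we give the correct test for Nash equilibrium in that case. Our main results show that for non-injective frames no polynomial-time correction exists, unless $\mathrm P=\mathrm{NP}$.

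First, the utilities that break a two-agent protocol can encode any semialgebraic set defined over $\mathbb Q$ (Section 5). It follows that defendability under mixed Nash equilibrium, with at least two defenders, is complete for the universal theory of the reals. Secondly, deciding whether a two-agent protocol can be broken by *integer* utilities is equivalent to Hilbert's tenth problem over $\mathbb Q$, whose undecidability has recently been announced [16, 17]. Thirdly, for a fixed number of at least three agents, the problem addressed by Theorem 6.5 of [1] is complete for $\forall\exists\mathbb R$, at the second level of the real polynomial hierarchy (Section 6). The tools are developed in Section 4, and Section 7 gives a small example.

The instances contain no numbers. They are tables of outcome names, and our only assumption on incentives is that everybody ranks one failure outcome last. As in the analysis of the ASW protocol in [1], outcomes are abstract: we do not require them to be the runs of an extensive game.

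### 1.1 Related Work

The closest work is [1]. Its predecessor [2] also considers the complexity of defendability, but predates the treatment of non-injective frames. We know of no earlier hardness result for defendability in mixed strategies.

When utilities are part of the input, the usual questions about Nash equilibria are NP-complete for two agents [3, 4] and $\exists\mathbb R$-complete for three [5, 6]. The universality theorems for sets of equilibria [8, 9], and the link between rational-valued equilibria and the existential theory of $\mathbb Q$ [6], also need three or more agents. In our setting two suffice, because unknown probabilities are multiplied by unknown utilities. The difficulty is that the reduction cannot choose the utilities, so it must force them through the outcome table.

We borrow two ideas. Encoding arithmetic in a combinatorial configuration is in the tradition of Mnëv [10]. Letting one agent's deviations test bilinear conditions on the strategies of two others is taken from Hansen [7]; see also [6].

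Quantification over all cardinal utilities that fit given ordinal preferences appears in work on dominance [11] and implementation [12]. Conitzer [13] shows that *mediated* equilibria which are robust in this sense can be computed in polynomial time when preferences are partial orders. Rather few natural problems are known to be $\forall\exists\mathbb R$-complete; one is the Hausdorff distance of semialgebraic sets [14, 15].

## 2 Protocols and Games

A *game frame* is a tuple $\Gamma=(N,\Sigma,\Omega,o)$. Here $N=\{1,\dots,n\}$ is the set of agents, $\Sigma=\Sigma_1\times\dots\times\Sigma_n$ is a finite set of strategy profiles, $\Omega$ is a finite set of outcomes, and $o:\Sigma\to\Omega$. The sets $\Sigma_i$ are taken to be disjoint. Agents 1, 2 and 3 are called Alice, Bob and Carol. Alice's strategies are *rows* and Bob's are *columns*. As an input, a frame is given by the full table of $o$.

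A utility profile $u$ consists of functions $u_i:\Omega\to\mathbb R$. An *objective* is a set $\gamma\subseteq\Omega$. A group $D\subseteq N$ *supports* $\gamma$ if each $i\in D$ strictly prefers every outcome in $\gamma$ to every outcome outside it.

Throughout, equilibria are in mixed strategies. A mixed profile *uses* the pure strategies to which it gives positive probability. One profile *dominates* another if it gives every agent a strictly higher expected payoff. NE selects all Nash equilibria, and OptNE selects those not dominated by another Nash equilibrium. Neither set is empty, since an equilibrium that maximizes the sum of payoffs is undominated. The definition in [1] therefore takes the following form.

**Definition 2.1.** Let $SC\in\{\mathrm{NE},\mathrm{OptNE}\}$. An *attack* is a pair $(u,\sigma)$ such that $D$ supports $\gamma$ under $u$, the concept $SC$ selects $\sigma$ in $(\Gamma,u)$, and $\sigma$ yields an outcome outside $\gamma$ with positive probability. We then call $u$ *breaking*. The group $D$ *defends* $\gamma$, written $\Gamma\models^m_{SC}[D]\gamma$, iff there is no attack.

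Unless stated otherwise, $D=N$. In all our reductions $\Omega=\gamma\cup\{\bot\}$ for a single failure outcome $\bot\notin\gamma$. We call $u$ *admissible* if every agent ranks $\bot$ strictly last.

The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to the truth of sentences over the ordered field $\mathbb R$ with the indicated quantifier blocks. We have $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\forall\exists\mathbb R\subseteq\mathrm{PSPACE}$. We use two published facts.

- **(F1)** Deciding whether an integer polynomial has a real zero is $\exists\mathbb R$-complete [5; 14, Proposition 2.1].
- **(F2)** Deciding sentences $\forall X\in[-1,1]^d\ \exists Y\in[-1,1]^{d'}\ \varphi(X,Y)$ is $\forall\exists\mathbb R$-complete, where $\varphi$ is built with $\wedge,\vee$ from non-strict inequalities between terms over $0,1,+,-,\times$ [14, Corollary 1.3].

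## 3 Defendability in Bijective Games

Suppose that $o$ is a bijection, and identify outcomes with profiles. Theorem 5.1 of [1] states that only $\gamma=\Sigma$ is defendable under NE. There is exactly one kind of exception.

**Proposition 3.1.** *Let $\Gamma$ be bijective and $\emptyset\ne\gamma\ne\Sigma$. Then $\Gamma\models^m_{\mathrm{NE}}[D]\gamma$ iff $\gamma=\chi\times\Sigma_{-i}$ for some $i\in D$ and $\chi\subseteq\Sigma_i$.*

*Proof.* If $\gamma$ has this form, then every strategy in $\chi$ is always strictly better for $i$ than every strategy outside $\chi$. So there is no attack.

Suppose that $\gamma$ does not have this form. Call a strategy *safe* if all profiles containing it are in $\gamma$, and *doomed* if none is. Give non-defenders constant utilities. The defenders' utilities will be positive on $\gamma$ and negative elsewhere. Against fixed opponents, a strategy can be given expected payoff $1$ if it reaches $\gamma$ with positive probability, and $-1$ if it leaves $\gamma$ with positive probability. By bijectivity, these choices can be made independently for different strategies.

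If no defender has a safe strategy, let everybody mix uniformly, and give every strategy of every defender payoff $-1$. This is an attack.

Otherwise, choose a defender $i$ with a safe strategy. Let $i$ mix uniformly over her set $\chi$ of non-doomed strategies, and let the others mix uniformly over all their strategies. Give payoff $-1$ to the doomed strategies of $i$, and payoff $1$ to all other strategies of defenders. For agents other than $i$, the safe strategy of $i$ makes this possible. We obtain an equilibrium. It is an attack, because $\gamma\subsetneq\chi\times\Sigma_{-i}$. ∎

**Example 3.2.** The product test for OptNE fails in the bijective $2\times2$ frame with $\gamma=\{(1,2),(2,1)\}$. If both agents support $\gamma$, then $(1,2)$ is an equilibrium, and any equilibrium that leaves $\gamma$ is fully mixed. In such an equilibrium Alice gets the expected payoff of row 1, which is below $u_1(1,2)$. Bob gets that of column 2, which is below $u_2(1,2)$. So the equilibrium is dominated, and $\gamma$ is defended although it is not a product.

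## 4 Forcing Incentives in Non-Injective Games

We first show how to make every attack use a prescribed set of strategies. Their owner is then indifferent between them, and we turn this indifference into equations on her utilities.

### 4.1 Exposed Copies and Traps

A *base frame* $\Gamma_0$ has a row $r$ and a column $c$ such that the outcome is $\bot$ exactly when both are played. It comes with an outcome $h\in\gamma$ and a set of *marked* strategies, which contains neither $r$ nor $c$.

**Definition 4.1.** The *extension* $\Gamma$ of $\Gamma_0$ has two new strategies for each marked strategy $s$.

- The *exposed copy* $s^*$ is a copy of $s$, with the same owner.
- The *trap* $s^\dagger$ belongs to Bob and is a copy of $c$, unless $s$ is Bob's. In that case it belongs to Alice and is a copy of $r$.

The pairs $\{r,c\}$ and $\{s^*,s^\dagger\}$ are called *collisions*. A profile that contains a collision has outcome $\bot$. For any other profile, replace each copy by its original and take the outcome in $\Gamma_0$, reading $\bot$ as $h$.

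The collisions are pairwise disjoint, and each contains a strategy of Bob. Hence a profile contains at most one collision.

**Lemma 4.2.** *Let $u$ be admissible and let $\sigma$ be a Nash equilibrium of $(\Gamma,u)$.*

*(a) There is no marked $s$ such that $\sigma$ uses both $s^*$ and $s^\dagger$.*

*(b) Suppose that $\sigma$ yields $\bot$ with positive probability. Then $\sigma$ uses no trap. Merging each $s^*$ with $s$ gives a Nash equilibrium $\bar\sigma$ of $(\Gamma_0,u)$ with the same payoffs, which uses $r$, $c$ and every marked strategy.*

*Proof.* (a) Replace $s^*$ by $s$ in a profile. If the profile contains $s^\dagger$, its only collision disappears, and the outcome changes from $\bot$ to an element of $\gamma$. Otherwise the outcome stays the same. So $s$ is strictly better than $s^*$ whenever $s^\dagger$ is used.

(b) By (a), both $r$ and $c$ are used. Suppose that some $s^*$ is unused, so that playing $s^\dagger$ risks no collision with it. If $s^\dagger$ is Bob's, it yields the same outcomes as $c$, except that it yields $h$ instead of $\bot$ against $r$. It is thus strictly better than $c$, a contradiction. If $s^\dagger$ is Alice's, it is strictly better than $r$ for the same reason.

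Hence every $s^*$ is used, and by (a) no trap is used. On profiles without traps, merging does not change the outcome. This covers the support of $\sigma$ and all unilateral deviations to strategies of $\Gamma_0$. ∎

### 4.2 Arithmetic on Utilities

**Definition 4.3.** A *system* $S$ in variables $x_0,x_1,\dots$ is a list of $k\ge1$ constraints of the form

$$\frac{x_a}{x_b}+\frac{x_{a'}}{x_{b'}}=1,$$

in which $x_0$ occurs at least once as a denominator. A *solution* satisfies all constraints, has $x_0=1$, and makes every denominator positive.

**Lemma 4.4.** *Given arithmetic circuits over $0,1,+,-,\times$ for polynomials $P_1,\dots,P_l$ in $d$ variables, one can construct in polynomial time a system with linearly many constraints, whose variables include $x_1,\dots,x_d,y_1,\dots,y_l$, such that:*

*(a) every solution satisfies $y_i=P_i(x_1,\dots,x_d)$ for all $i$;*

*(b) for every subfield $K\subseteq\mathbb R$, every point of $K^d$ extends to a solution with values in $K$.*

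*Proof.* We use one variable per gate. The constant 1 is $x_0$. The condition $z=0$ is the constraint $z/x_0+x_0/x_0=1$, and we always include one such variable $z$.

To impose $z=x+y$, take fresh variables $p,p',p''$ and the constraints

$$\frac{p}{p'}+\frac{x}{p'}=1,\qquad \frac{p'}{p''}+\frac{y}{p''}=1,\qquad \frac{p}{p''}+\frac{z}{p''}=1 .$$

They imply $z=x+y$. Conversely, if $z=x+y$, they can be satisfied with $p$ a large integer. Subtraction is expressed in the same way.

To impose $a=py$ together with $p>0$, take a fresh $w$ and the constraints $a/p+w/x_0=1$ and $y/x_0+w/x_0=1$.

For a general product $z=xy$, take fresh $p,p',a,a'$ and impose $p'=p+x$, $a=py$, $a'=p'y$ and $a'=a+z$. These imply $z=xy$, and again a large integer $p$ gives the converse. ∎

The *block* of $S$ is a table with outcomes $\bot$, $h$, and an outcome $g_i$ for each variable $x_i$. It has a row $r$ and a column $c$, which meet in $\bot$. Each constraint has its own three *system rows* and two *system columns*, which meet in

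$$\begin{pmatrix} g_b & h\\ h & g_{b'}\\ g_a & g_{a'}\end{pmatrix}.$$

All other entries are $h$. Note that every system column has exactly two entries of the form $g_i$.

By a positive affine transformation, an admissible $u_1$ can be *normalized* so that $u_1(h)=0$ and $u_1(\bot)=-1$. This does not affect the quantities

$$x_i(u)=\frac{u_1(g_i)-u_1(h)}{u_1(g_0)-u_1(h)} .$$

**Lemma 4.5.** *(a) Let $u_1$ be normalized, and let $q$ assign nonnegative weights to the block columns, with $q(c)>0$. If all block rows have the same weighted utility, then $u_1(g_0)<0$ and $x(u)$ solves $S$.*

*(b) Let $x$ solve $S$. Choose a rational $\kappa\in(0,\frac13)$ with $\kappa x_i<1$ for all $i$, and put $u_1(g_i)=-\kappa x_i$, $u_1(h)=0$, $u_1(\bot)=-1$. For $\lambda>0$, give weight $\lambda$ to $c$, and weights $\lambda/(\kappa x_b)$ and $\lambda/(\kappa x_{b'})$ to the two columns of each constraint. Then every block row has weighted utility $-\lambda$. Moreover, $u_1(g_i)>-1$ for all $i$, and every system column has weight greater than $\lambda$.*

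*Proof.* (a) Row $r$ has weighted utility $-q(c)$. If the columns of a constraint have weights $q',q''$, then its three rows give

$$q'u_1(g_b)=q''u_1(g_{b'})=q'u_1(g_a)+q''u_1(g_{a'})=-q(c).$$

Hence $u_1(g_b)$ and $u_1(g_{b'})$ are negative, and eliminating $q',q''$ gives

$$\frac{u_1(g_a)}{u_1(g_b)}+\frac{u_1(g_{a'})}{u_1(g_{b'})}=1 .$$

Since $x_0$ occurs as a denominator, $u_1(g_0)<0$. Dividing all utilities by $u_1(g_0)$ proves the claim.

(b) Row $r$ and the first two rows of each constraint give $-\lambda$ directly. The third row gives $-\lambda(x_a/x_b+x_{a'}/x_{b'})=-\lambda$. The remaining claims follow from $\kappa x_i<1$ and the positivity of the denominators. ∎

## 5 Defendability with Two Agents

Given a system $S$, add to its block a *constant row*, all of whose entries are a new outcome $f$. Mark the system rows, and let $\Gamma_S$ be the extension. It has $6k+2$ rows and $5k+1$ columns. The objective is to avoid $\bot$.

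**Theorem 5.1.** *The following holds in $\Gamma_S$, under both NE and OptNE.*

*(a) If $u$ is breaking, then $x(u)$ is defined and solves $S$.*

*(b) Every solution of $S$ with values in a subfield $K\subseteq\mathbb R$ equals $x(u)$ for some $K$-valued breaking profile $u$.*

*Proof.* An attack under OptNE is also an attack under NE. So it suffices to prove (a) for NE and (b) for OptNE.

(a) By Lemma 4.2, an attack gives an equilibrium of the base frame that uses $c$ and all block rows. These rows then have equal payoffs, and Lemma 4.5(a) applies.

(b) Take $u_1$ and the weights from Lemma 4.5(b). Choose $\lambda$ so that the weights sum to 1; then $\lambda\in K$ and $\lambda<1$. Put

$$u_1(f)=-\lambda,\qquad u_2(\bot)=-1,\quad u_2(g_i)=-\tfrac12,\quad u_2(h)=0,\quad u_2(f)=2 .$$

This profile is admissible and $K$-valued, and $x(u)$ is the given solution. Let Bob play according to the weights. Let Alice mix uniformly over $r$, the constant row, and the $3k$ exposed copies.

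Every row gives Alice $-\lambda$. Against the rows she uses, every column meets $f$ once. It also meets either one $\bot$ (if it is $c$ or a trap) or two outcomes $g_i$ (if it is a system column). Its other entries in these rows are $h$. So every column gives Bob $1/(3k+2)$. The profile is therefore an equilibrium, and it yields $\bot$ at $(r,c)$.

An equilibrium that is better for Bob gives him a positive payoff, so it yields $f$ with positive probability. Alice then uses the constant row, and her payoff is exactly $-\lambda$. Hence no equilibrium dominates ours. ∎

For an integer polynomial $P$, let $\Gamma_P$ be the frame $\Gamma_S$, where $S$ is the system of Lemma 4.4 with the added constraint $y_1=0$. By Theorem 5.1, for every subfield $K\subseteq\mathbb R$ and under either solution concept,

$$\{(x_1(u),\dots,x_d(u)) : u\text{ is $K$-valued and breaking}\}=\{x\in K^d : P(x)=0\}. \tag{1}$$

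Every semialgebraic set defined over $\mathbb Q$ is a projection of the real zero set of an integer polynomial [14, Lemma 1.6]. So every such set is the image of the breaking profiles of some two-agent frame under a tuple of the maps $x_i$.

**Theorem 5.2.** *Fix $N$ and $D\subseteq N$ with $|D|\ge2$. Deciding $\Gamma\models^m_{\mathrm{NE}}[D]\gamma$ is $\forall\mathbb R$-complete. Deciding $\Gamma\models^m_{\mathrm{OptNE}}[D]\gamma$ is $\forall\mathbb R$-complete if $D\neq N$, and $\forall\mathbb R$-hard if $|N|=2$. Hardness holds with a single outcome outside $\gamma$.*

*Proof.* The absence of an attack under NE is a universal sentence of polynomial size in the utilities and probabilities. By (1), the objective of $\Gamma_P$ is defended iff $P$ has no real zero. By (F1), this gives hardness for two agents under both concepts. For more agents and NE, let two defenders play Alice and Bob, and give every other agent a single strategy.

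If $D\ne N$, the two concepts define the same problem. Indeed, given an attack under NE, make the utility of one non-defender constant. The equilibrium survives, and it can no longer be dominated. ∎

One might hope that the problem becomes easier if utilities are required to be integers. Let $\mathrm{H10}(\mathbb Q)$ denote the problem of deciding whether an integer polynomial has a rational zero.

**Theorem 5.3.** *Deciding whether a two-agent frame has an integer-valued breaking profile under NE is many-one equivalent to $\mathrm{H10}(\mathbb Q)$. Under OptNE it is at least as hard. Both statements hold with a single outcome outside $\gamma$.*

*Proof.* A $\mathbb Q$-valued breaking profile can be scaled to an integer-valued one. So (1) with $K=\mathbb Q$ reduces $\mathrm{H10}(\mathbb Q)$ to both problems.

Conversely, fix $\mathbb Q$-valued utilities and a pair of supports. The equilibria with these supports are described by linear equations and inequalities over $\mathbb Q$. If there is such an equilibrium, there is therefore one with probabilities in $\mathbb Q$. Thus the problem for NE is expressed by an existential sentence over the ordered field $\mathbb Q$. Such a sentence can be converted into a single equation in the standard way, using the four-square theorem to express nonnegativity. ∎

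The preprints [16, 17] announce that $\mathrm{H10}(\mathbb Q)$ is undecidable. Granting that result, *two-agent defendability with integer utilities is undecidable*, under both solution concepts. None of our theorems depends on those preprints.

Even when an integer attack exists, it may be too large to write down. The polynomial $P=X-2^{2^m}$ has a circuit of size $O(m)$, so $\Gamma_P$ has $O(m)$ strategies per agent. By (1), it has integer-valued breaking profiles, and all of them satisfy $|u_1(g_1)-u_1(h)|\ge 2^{2^m}$.

## 6 Optimal Nash Equilibria

Under OptNE, a protocol may tolerate insecure equilibria, provided that each is dominated by another equilibrium. We now show that this adds a full alternation of real quantifiers.

**Theorem 6.1.** *For every fixed $n\ge3$, deciding $\Gamma\models^m_{\mathrm{OptNE}}[N]\gamma$ for $n$-agent frames is $\forall\exists\mathbb R$-complete. Hardness holds with a single outcome outside $\gamma$.*

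Membership follows from the definition: for all $u$ and $\sigma$ there must exist $\tau$ such that, if $(u,\sigma)$ is an attack under NE, then $\tau$ is an equilibrium dominating $\sigma$. For hardness, Alice's utilities will carry the universal variables, and the dominating equilibrium will carry the existential ones.

### 6.1 A Normal Form

Let $S$ be a system, $J$ a finite set, and $A_1,\dots,A_L$ matrices indexed by $J\times J$ whose entries are variables of $S$. A *witness* for a solution $x$ of $S$ is a pair $\eta,\zeta$ of probability distributions on $J$ such that $\eta^{T}A_\ell(x)\zeta\ge0$ for all $\ell$.

**Lemma 6.2.** *It is $\forall\exists\mathbb R$-hard to decide whether every solution of $S$ has a witness.*

*Proof.* Take a sentence as in (F2), with atoms written as $T\ge0$. Introduce an existential variable for the value of every subterm. Introduce also a variable for every subformula, equal to $T$ for an atom $T\ge 0$, to the minimum of the two parts for a conjunction, and to their maximum for a disjunction. Then $\varphi$ holds iff its own variable is nonnegative.

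The condition $z=\min(a,b)$ is equivalent to $z\le a$, $z\le b$ and $(z-a)(z-b)=0$, and the maximum is similar. Add the conditions $1-Y_i^2\ge0$, and split each equation into two inequalities. We obtain polynomially many inequalities $Q(X,Z)\ge0$, of degree at most two in the existential variables $Z=(Z_1,\dots,Z_s)$. For $X\in[-1,1]^d$, they are solvable iff $\varphi(X,Y)$ holds for some $Y\in[-1,1]^{d'}$. Moreover, every solution lies in $[-R,R]^s$, where $R=2^{|\varphi|}$.

Let $J=\{\pm1,\dots,\pm s\}$ and $Z_i(\eta)=sR(\eta_i-\eta_{-i})$. As $\eta$ ranges over the distributions on $J$, the point $Z(\eta)$ covers $[-R,R]^s$. Write $|\eta|$ for the sum of the coordinates of $\eta$. Turn each $Q$ into a bilinear form by replacing its monomials in $Z$ as follows:

$$Z_iZ_j\mapsto Z_i(\eta)Z_j(\zeta),\qquad Z_i\mapsto Z_i(\eta)|\zeta|,\qquad 1\mapsto|\eta||\zeta| .$$

Add the forms $\eta_j|\zeta|-\zeta_j|\eta|$ for $j\in J$. For distributions, these are all nonnegative iff $\eta=\zeta$. Thus, for $X\in[-1,1]^d$, some pair of distributions makes all the forms nonnegative iff a suitable $Y$ exists.

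The coefficients of the forms are integer polynomials in $X$. Apply Lemma 4.4 to these polynomials and to $X_i^2+W_i^2-1$, with fresh variables $W_i$, and constrain the latter polynomials to vanish. The solutions of the resulting system project onto exactly $[-1,1]^d$, and every coefficient is the value of one of its variables. ∎

### 6.2 The Frame

Fix an instance from Lemma 6.2, in which $S$ has $k$ constraints. The objective $\gamma$ consists of $h$, the outcomes $g_i$, and four new outcomes $t,e,e^-,e^+$.

In the base frame, Bob has the block columns, a *wish column* $w_\omega$ for each $\omega\in\gamma$, and a *witness column* for each $j\in J$. Each agent $i\ge3$ chooses a pair in $J\times\gamma$, consisting of a *coordinate* and a *wish*. Bob's wish in column $w_\omega$ is $\omega$, and Alice's wish is always $t$. The table lists Alice's rows and the outcomes, where $j'$ denotes Carol's coordinate.

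| Row | Block columns | Wish columns | Witness column $j$ |
|---|---|---|---|
| block rows | as in the block | $g_0$ | $g_0$ |
| $\mathit{poll}_i$ $(1\le i\le n)$ | $e$ | the wish of agent $i$ | $e$ |
| $\mathit{compare}$ | $e$ | $h$ | $e$ |
| $\mathit{guard}$ | $e^-$ | $e^+$ | $e$ |
| $\mathit{accept}$ | $e$ | $e$ | $t$ |
| $\mathit{check}_\ell$ $(1\le\ell\le L)$ | $e$ | $e$ | $g_a$, where $(A_\ell)_{jj'}$ is $x_a$ |

Fix $j_0\in J$. Mark the system rows, the polls, the column $w_t$, and the strategy $(j_0,t)$ of each agent $i\ge3$. Let $\Gamma$ be the extension. For fixed $n$, it can be built in polynomial time.

The polls force everybody to prefer $t$ to any insecure equilibrium. The checks allow Alice to accept, and thus produce $t$, when Bob and Carol play a witness. The guard prevents the polls themselves from giving rise to a dominating equilibrium. Theorem 6.1 follows from the next two lemmas.

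### 6.3 Correctness of the Reduction

**Lemma 6.3.** *If every solution of $S$ has a witness, then $\Gamma\models^m_{\mathrm{OptNE}}[N]\gamma$.*

*Proof.* Let $u$ be admissible, with $u_1$ normalized. Let $\sigma$ be an equilibrium that yields $\bot$ with positive probability, and let $v_1,\dots,v_n$ be its payoffs. We construct an equilibrium that dominates it. By Lemma 4.2, the base frame has an equilibrium $\bar\sigma$ with the same payoffs that uses $r$, $c$ and all marked strategies.

*Alice's utilities.* All block rows are used, and they agree outside the block columns. By Lemma 4.5(a), $u_1(g_0)<0$ and $x=x(u)$ solves $S$. Row $r$ contains only $\bot$, $h$ and $g_0$, and column $c$ is used, so $v_1<0$.

Since $\mathit{poll}_1$ and $w_t$ are used, and $\mathit{compare}$ is no better than $\mathit{poll}_1$, we have $u_1(t)\ge u_1(h)=0>v_1$. The payoff of $\mathit{accept}$ is a convex combination of $u_1(t)$ and $u_1(e)$, and is at most $v_1$. Hence $u_1(e)<0$.

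*The other agents' utilities.* Bob uses $w_t$. It differs from $w_\omega$ only against $\mathit{poll}_2$, which is used. So $u_2(t)\ge u_2(\omega)$ for all $\omega\in\gamma$.

Similarly, agent $i\ge3$ uses $(j_0,t)$. It differs from $(j_0,\omega)$ only when Alice plays $\mathit{poll}_i$ and Bob plays a wish column, an event of positive probability. So $t$ is a best outcome for every agent $i\ge2$. Since $\sigma$ yields $\bot$ with positive probability, $u_i(t)>v_i$.

*The dominating equilibrium.* Let $\eta,\zeta$ be a witness for $x$. Define a profile $\tau$ of $\Gamma$, using only original strategies, as follows. Alice accepts, Bob plays $\eta$ on the witness columns, Carol draws her coordinate from $\zeta$ and wishes $t$, and any further agents play $(j_0,t)$. The outcome is $t$ with certainty, so $\tau$ dominates $\sigma$, and no agent $i\ge2$ can gain by deviating.

Witness columns belong to no collision, so no deviation by Alice causes one. Any row other than a check, including the exposed copies and her trap, yields $g_0$, $e$ or $t$. The row $\mathit{check}_\ell$ gives her

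$$u_1(g_0)\cdot\eta^TA_\ell(x)\zeta\le0 .$$

None of these payoffs exceeds $u_1(t)$. So $\tau$ is an equilibrium. ∎

**Lemma 6.4.** *If some solution $x$ of $S$ has no witness, then $\Gamma\not\models^m_{\mathrm{OptNE}}[N]\gamma$.*

*Proof.* Take $\kappa$ and the weights from Lemma 4.5(b), with $\lambda$ chosen so that the weights sum to $\frac12$. There are at least two system columns, so $\lambda<\frac16$. Put $v=-\lambda-\kappa/2$, and note that $-\frac13<v<0$. The following utilities are admissible.

| | $\bot$ | $h$ | $g_a$ | $t$ | $e$ | $e^-$ | $e^+$ |
|---|---|---|---|---|---|---|---|
| Alice | $-1$ | $0$ | $-\kappa x_a$ | $0$ | $2v$ | $3v$ | $-v$ |
| Bob | $-1$ | $0$ | $-\frac12$ | $\frac{3k-1}{2n}$ | $0$ | $0$ | $0$ |
| agents $i\ge3$ | $-1$ | $0$ | $0$ | $1$ | $0$ | $0$ | $0$ |

For every agent $i\ge2$, the unique best outcome is $t$.

Define $\sigma$ as follows. Alice mixes uniformly over $r$ and the exposed copies of the system rows and polls, which makes $\mu=3k+1+n$ rows. Bob plays the weights on the block columns, and $w_t^*$ with probability $\frac12$. Every other agent plays $(j_0,t)^*$. The outcome $\bot$ has probability $\lambda/\mu>0$.

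*Step 1: $\sigma$ is an equilibrium.* For Alice:

- the block rows and their exposed copies give $-\lambda-\kappa/2=v$;
- the polls, their exposed copies and $\mathit{compare}$ give $\frac12\cdot2v=v$;
- the guard gives $\frac12(3v-v)=v$;
- accepting and checking give $2v<v$;
- her only trap, $w_t^\dagger$, gives $-\frac12<v$.

For Bob, with all payoffs multiplied by $\mu$:

- column $c$, the system columns, and the traps for Alice's marked rows give $-1$;
- $w_t$ and $w_t^*$ give $-\frac{3k+1}2+n\cdot\frac{3k-1}{2n}=-1$, and the other wish columns give less;
- the witness columns give $-\frac{3k+1}2<-1$;
- the traps for the marked strategies of agents $i\ge3$ give $-\mu<-1$.

No trap or check is used, so an agent $i\ge3$ affects the outcome only through her wish, and $t$ is her best wish. Thus $\sigma$ is an equilibrium. Alice's payoff in it is $v$, and Carol's is $(n/2-\lambda)/\mu>0$.

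*Step 2: $\sigma$ is undominated.* Suppose that an equilibrium $\tau$ dominates $\sigma$. Then Alice gets more than $v$ in $\tau$. Carol's payoff is positive, so $t$ occurs with positive probability. Hence Alice uses $\mathit{accept}$, a poll, or an exposed poll.

By Lemma 4.2(a), no collision occurs against the other agents' strategies in $\tau$ if Alice plays a row other than $r$ that is original or is used in $\tau$. The payoffs of such rows can therefore be read from the table in Section 6.2.

Suppose first that Alice uses $\mathit{poll}_i$ or its exposed copy. Let $\alpha$ be the probability that Bob plays a wish column, counting $w_t^*$. If $\alpha>0$ and $i\ge2$, then agent $i$ uses no strategy with a wish $\omega\ne t$. Indeed, switching to the corresponding original strategy with wish $t$ would change the outcome from $\omega$ to $t$ with positive probability, and would change nothing else. So, in every case, Alice's payoff is $2v(1-\alpha)$.

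The guard would give her at least $-v\alpha+3v(1-\alpha)$. As $\tau$ is an equilibrium, $v(1-2\alpha)\le0$, that is, $\alpha\le\frac12$. Her payoff is then $2v(1-\alpha)\le v$, a contradiction.

Therefore Alice uses $\mathit{accept}$. Let $\beta$ be the probability that Bob plays a witness column. Her payoff is $2v(1-\beta)>v$, so $\beta>0$. Let $\eta$ be Bob's distribution conditioned on the witness columns, and let $\zeta$ be the distribution of Carol's coordinate. Switching from $\mathit{accept}$ to $\mathit{check}_\ell$ changes Alice's payoff by

$$-\kappa\beta\cdot\eta^TA_\ell(x)\zeta .$$

This is at most 0 for every $\ell$. So $\eta,\zeta$ is a witness for $x$, contrary to the assumption. ∎

## 7 Example: A Protocol Broken Only by the Golden Ratio

Consider the system

$$\frac{x_1}{x_0}+\frac{x_2}{x_0}=1,\qquad \frac{x_2}{x_1}+\frac{x_2}{x_0}=1 .$$

It says that $x_2=1-x_1$, that $x_1^2+x_1=1$, and that $x_1>0$. The base frame of Section 5 is shown below, with marked rows $a_1,\dots,a_6$.

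| | $c$ | $b_1$ | $b_2$ | $b_3$ | $b_4$ |
|---|---|---|---|---|---|
| $r$ | $\bot$ | $h$ | $h$ | $h$ | $h$ |
| $a_1$ | $h$ | $g_0$ | $h$ | $h$ | $h$ |
| $a_2$ | $h$ | $h$ | $g_0$ | $h$ | $h$ |
| $a_3$ | $h$ | $g_1$ | $g_2$ | $h$ | $h$ |
| $a_4$ | $h$ | $h$ | $h$ | $g_1$ | $h$ |
| $a_5$ | $h$ | $h$ | $h$ | $h$ | $g_0$ |
| $a_6$ | $h$ | $h$ | $h$ | $g_2$ | $g_2$ |
| constant | $f$ | $f$ | $f$ | $f$ | $f$ |

Its extension is a $14\times11$ frame with six outcomes. By Theorem 5.1, Alice and Bob together do not defend the objective of avoiding $\bot$, even under OptNE. However, every breaking profile satisfies

$$\frac{u_1(g_1)-u_1(h)}{u_1(g_0)-u_1(h)}=\frac{\sqrt5-1}{2}.$$

So, for all admissible integer utilities, every mixed Nash equilibrium avoids $\bot$ with certainty.

## 8 Conclusions

For bijective frames, defendability under mixed Nash equilibrium has a one-line characterization. For non-injective frames with at least two defenders, it is $\forall\mathbb R$-complete. Defendability by the grand coalition under mixed optimal Nash equilibrium is $\forall\exists\mathbb R$-complete for any fixed number of agents from three on. A polynomial-time characterization of the latter notion, of the kind proposed in [1], would thus imply $\mathrm P=\forall\exists\mathbb R$.

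We have not determined the exact complexity for a single defender, nor for the grand coalition of two agents under OptNE, where we prove only $\forall\mathbb R$-hardness. Our constructions also rely on exact equilibria and on the freedom to identify the outcomes of different behaviors. Approximate equilibria, and frames whose outcomes are complete runs, are natural places to look for simpler characterizations.
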